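# Sharp Qualification Conditions for Fritz John Rules Based on Convex Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neuhaus and Ward stated a Fritz John rule for arbitrary convex subcones of contingent and adjacent cones, assuming that certain sets derived from convex kernels have a common point. In this paper we show that the rule can fail under that assumption. Among conditions on the same sets that persist when the sets are enlarged, we find the weakest one that makes the rule valid in a Banach space. In separable Banach spaces we do the same for the rule that uses the kernels themselves, where the assumption can be strictly weakened. The failure occurs because the interior cone attached to a convex kernel need not be open. We characterize the cones of this kind that have empty interior in a finite-dimensional space, and those whose closed span has infinite codimension in a separable Banach space.

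2020 *Mathematics Subject Classification.* 49J52, 90C30, 90C46.

*Key words and phrases.* Contingent cone, adjacent cone, convex kernel, epiderivative, Fritz John conditions, constraint qualification.

## 1. Introduction

Throughout, $X$ denotes a real normed space, and a cone is a set closed under multiplication by positive numbers. For $x\in S\subset X$, the contingent and adjacent cones [1] and their interior versions are

$$
\begin{aligned}
T(S,x)&:=\{z\mid \exists t_j\to0^+,\ \exists z^j\to z \text{ with } x+t_jz^j\in S\},\\
A(S,x)&:=\{z\mid \forall t_j\to0^+,\ \exists z^j\to z \text{ with } x+t_jz^j\in S\},\\
IT(S,x)&:=\{z\mid \exists t_j\to0^+,\ \forall z^j\to z,\ x+t_jz^j\in S\text{ eventually}\},\\
IA(S,x)&:=\{z\mid \forall t_j\to0^+,\ \forall z^j\to z,\ x+t_jz^j\in S\text{ eventually}\}.
\end{aligned}
$$

The *convex kernel* of a nonempty closed cone $M$ is the closed convex cone $M^\infty:=\{y\mid y+M\subset M\}$. The kernels of $T(S,x)$ and $A(S,x)$ are written $T^\infty(S,x)$ and $A^\infty(S,x)$. Penot [9] based a tangent cone calculus on $A^\infty$, and Neuhaus and Ward [8] extended it to $T^\infty$. Their hypotheses involve the following cones [8, Definitions 1.3 and 2.2].

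**Definition 1.1.** Let $x\in S$.

(a) $y\in IT^\infty(S,x)$ if, whenever $t_j\to0^+$, $z^j\to z$ and $x+t_jz^j\in S$, there exists $t_j'\to0^+$ such that for every $y^j\to y$ we eventually have $x+t_j'(z^j+y^j)\in S$.

(b) $y\in IA^\infty(S,x)$ if, whenever $t_j\to0^+$, $z^j\to z\in A(S,x)$, $x+t_jz^j\in S$ and $y^j\to y$, we eventually have $x+t_j(z^j+y^j)\in S$.

We call a nonempty set of either form an *interior kernel*. Each of the tangent cones $R$ above has an epiderivative
$$f^R(x;y):=\inf\{r\mid (y,r)\in R(\operatorname{epi}f,(x,f(x)))\}.$$

Let $\bar x$ be a local minimizer of the program
$$\min\{f_0(x)\mid f_i(x)\le0,\ i=1,\dots,m,\ x\in C\},\tag{1.1}$$
where $m\ge0$ and the inequalities are active at $\bar x$. Ward [10] showed that a large class of convex subcones of the contingent cone can be used in optimality conditions, under hypotheses involving the Clarke tangent cone; see also [6]. Theorem 4.3 of [8] asserts a Fritz John rule for *all* convex subcones of $T$ (for the objective) and $A$ (for the constraints), under the qualification
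$$\operatorname{dom}f_0^{IT^\infty}(\bar x;\cdot)\cap\bigcap_{i=1}^m\operatorname{dom}f_i^{IA^\infty}(\bar x;\cdot)\cap A^\infty(C,\bar x)\ne\emptyset.\tag{1.2}$$
We ask how far (1.2) can be relaxed. The next example shows that the answer must depend on which subcones are allowed.

**Example 1.2.** Let $X=\mathbb R^2$, $m=0$, $f_0(a,b)=-\sqrt{|ab|}$ and $C=\mathbb R\times\{0\}$. The origin is a minimizer. If $y_1\ne0$, then $f_0(x+y)-f_0(x)\to+\infty$ along $x=(0,t)-y$ as $t\to\infty$. The case $y_2\neq0$ is symmetric. Proposition 3.1 below therefore gives
$$T^\infty(\operatorname{epi}f_0,0)=\{(0,0)\}\times[0,\infty),\qquad IT^\infty(\operatorname{epi}f_0,0)=\{(0,0)\}\times(0,\infty).$$
Thus (1.2) holds. The contingent cone of the epigraph contains the closed convex cone $\{(a,b,r)\mid a,b\ge0,\ r\ge-\sqrt{ab}\}$. For this cone and $A^\infty(C,0)=C$, the rule in [8] requires a number $\beta$ with $\beta b\le-\sqrt{ab}$ for all $a,b\ge0$. No such number exists.

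The example contradicts Theorem 4.3 of [8], as well as Corollaries 2.4 and 2.7 and Proposition 3.4 there. The proof in Corollary 2.4 that $IT^\infty$ is open treats a radius depending on the tangent vector as if it were uniform. The proofs of the calculus rules in [8, Theorems 2.8, 2.13, 3.1 and 3.3] do not use openness.

Our main result, Theorem 4.3, replaces (1.2) by two conditions. Each is the weakest possible among conditions that depend only on the sets in (1.2) and persist when those sets are enlarged. For arbitrary subcones in a Banach space, the answer is a uniform boundedness condition. For the kernels in a separable Banach space, it is a nonseparation condition strictly weaker than (1.2).

We proceed as follows. In §2 we determine how far interior kernels can be from open, in the two settings named in the abstract. In §3 we construct functions whose kernel epiderivatives obey prescribed bounds but whose epigraphs contain infinitely steep convex cones. In §4 we prove the main result. We also show that in any normed space the conclusions of [8, Theorem 4.3] hold for the kernels, under weaker hypotheses.

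As for notation, $B_\delta$ is the open ball of radius $\delta$ about $0$, $d(x,S)$ is the distance from $x$ to $S$, and $S^\circ:=\{u\in X^*\mid\langle u,x\rangle\le0\ \forall x\in S\}$. The projection of $X\times\mathbb R$ onto $X$ is $\pi$. A *tuple* is an element $u=(u_0,\dots,u_m)$ of $(X^*)^{m+1}$, with $\|u\|:=\max_i\|u_i\|$. A nonempty set is *analytic* if it is a continuous image of $\mathbb N^{\mathbb N}$. For a nonempty closed cone $M$ we put
$$M^\sharp:=\{y\mid y+M\subset\operatorname{int}M\}.$$

## 2. The characterization of interior kernels

Call a nonempty cone $G$ *admissible* if $0\notin G$ and $G+\operatorname{cl}G\subset G$. Such a cone is convex.

**Theorem 2.1.** *Let $X$ be a separable Banach space, let $G\subset X$ be nonempty, and put $K:=\operatorname{cl}G$.*

(a) *Suppose that $\dim X<\infty$ and $\operatorname{int}G=\emptyset$. Then $G$ is an interior kernel if and only if it is an admissible $G_\delta$ cone and $K\cap(-K)$ has codimension at least $3$.*

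(b) *Suppose that the closed span of $G$ has infinite codimension. Then $G$ is an interior kernel if and only if it is admissible and $X\setminus G$ is analytic.*

The closest earlier work known to us is that of Ball and Zarnescu [2]. They study the directions in which the boundary of a domain is a continuous graph, and prove that these form a geodesically convex set. Our first step reduces the study of interior kernels to a similar question about cones.

**Proposition 2.2.** *Let $x\in S$, and omit the argument $(S,x)$.*

(a) *$IT^\infty=\{y\mid y+T\subset IT\}$ and $IA^\infty=\{y\mid y+A\subset IA\}$.*

(b) *$IT$ and $IA$ are open. If $IT^\infty\ne\emptyset$, then $IT=\operatorname{int}T$ and $IT^\infty=T^\sharp$. The same holds with $A$ in place of $T$.*

(c) *For a nonempty closed cone $M$, we have $IT^\infty(M,0)=IA^\infty(M,0)=M^\sharp$. This set is empty, equal to $X$, or admissible.*

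*Proof.* (a) In Definition 1.1(a), the limit $z$ ranges over $T$, and $z^j+y^j$ ranges over all sequences converging to $z+y$. This gives the first formula. The second follows in the same way, because for $z\in A$ every sequence $t_j\to0^+$ occurs in Definition 1.1(b).

(b) Let $z\in IT$, with associated sequence $t_j$. For some $\varepsilon>0$ we eventually have $x+t_j(z+B_\varepsilon)\subset S$. Otherwise we could choose $z^j\to z$ with $x+t_jz^j\notin S$ infinitely often. Hence $IT$ is open. The complement of $IA$ consists of the limits of sequences $z^j$ with $x+t_jz^j\notin S$ for some $t_j\to0^+$, so it is closed by a diagonal argument.

In particular $IT\subset\operatorname{int}T$. By (a), $IT^\infty$ is a cone. If $y\in IT^\infty$ and $w\in\operatorname{int}T$, then $w-\varepsilon y\in T$ for small $\varepsilon>0$, and so $w\in IT$. The argument for $A$ is identical.

(c) We have $T(M,0)=A(M,0)=M$ and $IT(M,0)=IA(M,0)=\operatorname{int}M$, so (a) gives the first assertion. Clearly $\operatorname{cl}M^\sharp\subset M^\infty$ and $M^\sharp+M^\infty\subset M^\sharp$. Finally, if $0\in M^\sharp$, then $M$ is open and closed, so $M^\sharp=M=X$. □

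The interior kernels are therefore exactly the nonempty sets $M^\sharp$. To construct $M$, we use a strict, homogeneous form of the monotone separation studied by Nachbin [7].

**Lemma 2.3.** *Let $X$ be separable, and let $G$ be admissible, with closure $K$ satisfying $K\cap(-K)=\{0\}$. Suppose that $U,L$ are nonempty closed cones with*
$$U+K\subset U,\qquad L-K\subset L,\qquad L-U=X\setminus G.$$
*Then $G$ is an interior kernel.*

*Proof.* By separation and the Lindelöf property, there are $p_k\in X^*$ with $\|p_k\|\le1$ and $K=\{x\mid\langle p_k,x\rangle\le0\ \forall k\}$. The functional $p:=\sum_k2^{-k}p_k$ is negative on $K\setminus\{0\}$. Put
$$\rho(x):=\sum_{j,k\ge1}2^{-j-k}\max\{0,\langle p_k+p/j,x\rangle\}.$$
This function is continuous and positively homogeneous, and it vanishes exactly on $K$. For $y\in G$ we have $\rho(x+y)\le\rho(x)$, strictly if $x\notin K$. Since $K\subset U$ and $-K\subset L$, it follows that
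$$
\begin{aligned}
\rho(x+y)\,d(x+y,U)&\le\rho(x)\,d(x,U),&&\text{strictly if }x\notin U,\\
\rho(-x)\,d(x,L)&\le\rho(-x-y)\,d(x+y,L),&&\text{strictly if }x+y\notin L.
\end{aligned}
$$
At least one inequality is strict, because $y\notin L-U$. Hence
$$\phi(x):=\rho(-x)\,d(x,L)-\rho(x)\,d(x,U)$$
satisfies $\phi(x+y)>\phi(x)$ for all $x\in X$ and $y\in G$. The closed cone $M:=\{\phi\ge0\}$ thus has $\operatorname{int}M=\{\phi>0\}$ and $G\subset M^\sharp$. Moreover $U\subset M$ and $L\cap\operatorname{int}M=\emptyset$, so $M^\sharp$ does not meet $L-U$. Therefore $M^\sharp=G$. □

*Proof of Theorem 2.1.* For admissible $G$, let $q$ be the quotient map by the closed subspace $N:=K\cap(-K)$. Since $q$ is open,
$$(q^{-1}M')^\sharp=q^{-1}(M'^\sharp)\tag{2.1}$$
for every nonempty closed cone $M'\subset X/N$.

*Necessity.* Let $G=M^\sharp$. Since $G\ne X$, it is admissible. Its complement $(X\setminus\operatorname{int}M)-M$ is analytic, and is $\sigma$-compact if $\dim X<\infty$.

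We have $M+N=M$. By (2.1), the codimension bound follows if every nonempty $M^\sharp$ in a space of dimension at most $2$ has interior points. This is clear in dimensions $0$ and $1$. In the plane we may assume that $M\ne\mathbb R^2$ and $(0,1)\in M^\sharp$. Then $(0,1)\in\operatorname{int}M$ and $(0,-1)\notin M$, so $M$ is the epigraph of a finite positively homogeneous function on $\mathbb R$. That function has a Lipschitz constant $\kappa$, and $M^\sharp\supset\{(s,r)\mid r>\kappa|s|\}$.

*Sufficiency.* Since $G+N=G$, all the hypotheses pass to $q(G)$. By (2.1) we may assume that $N=\{0\}$. Choose closed subspaces $Y,H$ with $G\subset Y\subset H$, where $H$ is a hyperplane and $\dim Y\ge2$. In case (a) take $Y=H$, and in case (b) take $Y$ of infinite codimension.

As $Y\setminus\{0\}$ is connected, there exists $h\in Y\setminus(K\cup(-K))$. Pick $e\notin H$. The plane spanned by $e$ and $h$ meets $K$ only at $0$, so for some $\delta>0$,
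$$d(se+th,K)\ge2\delta(|s|+|t|)\qquad\forall s,t\in\mathbb R.\tag{2.2}$$
For $z=e,h$ we will construct nonempty closed sets $V_z^\pm$ with
$$V_z^++K\subset V_z^+\subset B_\delta+K,\qquad V_z^--K\subset V_z^-\subset B_\delta-K.\tag{2.3}$$
The sets for $h$ will exclude the directions outside $Y$. Those for $e$ will exclude the directions in $Y\setminus G$.

Let $W:=\{w\mid\|w\|^2\le\frac\delta2d(w,Y)\}$, and put $V_h^+:=K$ and $V_h^-:=\operatorname{cl}(W-K)$. Points of $W$ have norm at most $\delta/2$, so (2.3) holds. Every vector outside $Y$ has a positive multiple in $W$. Also
$$V_h^-\cap Y=-K,\tag{2.4}$$
because a sequence in $W$ whose distance from $Y$ tends to $0$ converges to $0$.

Next we find $V_e^\pm\subset H$ such that $V_e^--V_e^+$ misses $G$ and contains a positive multiple of every vector in $Y\setminus G$.

In case (a), write $Y\setminus G=\bigcup_kW_k$ with $W_k$ compact, and choose $\varepsilon_k>0$ with $\varepsilon_kW_k\subset B_{\delta/k}$. The set $W':=\{0\}\cup\bigcup_k\varepsilon_kW_k$ is compact and misses $G$. Since $G+K\subset G$, we may take $V_e^+:=K$ and $V_e^-:=W'-K$.

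In case (b), let $\theta$ map $\mathbb N^{\mathbb N}$ continuously onto $(Y\setminus G)\cap B_{\delta/2}$. Riesz's lemma in $H/Y$ gives $b_i\in H$ with $\|b_i\|\le2$ and $d(b_i-b_j,Y)\ge1/2$ for $i\neq j$. Put $w(\alpha):=\delta\sum_{n\ge1}17^{-n}b_{\alpha(n)}$. This map is continuous, and $\|w(\alpha)\|\le\delta/8$. If $\alpha$ and $\beta$ first differ at $n$, then
$$d(w(\alpha)-w(\beta),Y)\ge\delta17^{-n}/4.\tag{2.5}$$
Define
$$V_e^+:=\bigcup_\alpha(w(\alpha)+K),\qquad V_e^-:=\bigcup_\alpha(w(\alpha)+\theta(\alpha)-K).$$
By (2.5), if $w(\alpha_j)$ converges modulo $Y$, then $\alpha_j$ converges. Hence both sets are closed. Their difference contains every $\theta(\alpha)$. If $w(\alpha)+\theta(\alpha)-w(\beta)\in G+K$, then (2.5) forces $\alpha=\beta$, and so $\theta(\alpha)\in G$, which is false. Thus the difference misses $G$.

In both cases, define
$$
\begin{aligned}
U_z&:=\{t(z+v)+k\mid t\ge0,\ v\in V_z^+,\ k\in K\},\\
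L_z&:=\{t(z+v)-k\mid t\ge0,\ v\in V_z^-,\ k\in K\}.
\end{aligned}
$$
These cones are closed. Indeed, by (2.2) and (2.3), an element with coefficient $t$ has norm at least $\delta t$. Along a sequence converging to $x$, we may therefore assume that the coefficients converge to some $t$. If $t>0$, then $x/t-z\in V_z^\pm$. If $t=0$, then $x\in\pm K$ by (2.3).

Put $U:=U_e\cup U_h$ and $L:=L_e\cup L_h$. By construction, $X\setminus G\subset L-U$. Suppose that $L-U$ meets $G$. Since $G+K\subset G$, there are $z,z'\in\{e,h\}$, $v\in V_z^-$, $v'\in V_{z'}^+$ and $t,t'\ge0$ with
$$t(z+v)-t'(z'+v')\in G.$$
Here $t+t'>0$, as $0\notin G$. There are three cases.

- If $z\neq z'$, then (2.3) gives $d(tz-t'z',K)\le\delta(t+t')$, contrary to (2.2).
- If $z=z'=e$, then $G\subset H$ forces $t=t'$. Hence $v-v'\in G$, contrary to the choice of $V_e^\pm$.
- If $z=z'=h$, then $tv\in Y$, so $tv\in-K$ by (2.4). Hence $(t-t')h\in G$, contrary to the choice of $h$.

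Thus $L-U=X\setminus G$, and Lemma 2.3 applies. □

The assumption of empty interior in (a) cannot be omitted.

**Example 2.4.** Let $K:=\{(a,b,r)\mid r\ge\sqrt{a^2+b^2}\}$, let $F$ be the part of its boundary where $b>0$, and put $G:=K\setminus(F\cup\{0\})$. This is an admissible $G_\delta$ cone, so $G\times\{0\}$ is an interior kernel in $\mathbb R^4$. We show that $G$ is not one in $\mathbb R^3$.

Suppose that $G=M^\sharp$, and let $\Gamma$ be the boundary of $M$. The closed cone $\Gamma\cup(-\Gamma)$ misses $G$, so it misses uncountably many rays of $F$ near $(1,0,1)$. For $y$ on such a ray, choose $x\in M$ with $x+y\notin\operatorname{int}M$. Since $y\in M^\infty$, the segment $[x,x+y]$ lies in $\Gamma$, and hence $x\notin\mathbb Ry$. Thus $\Gamma$ contains a sector of a plane through $0$ and $y$. Every vector of this plane is a difference of points of the sector. The plane therefore misses $G$, so it is the tangent plane to $K$ along $y$.

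Since $(0,0,1)\in G$, a vertical line meets $\Gamma$ at most once. Sectors in different tangent planes thus project onto subsets of $\mathbb R^2$ with disjoint nonempty interiors. There can be only countably many of these, a contradiction.

## 3. Epiderivatives of positively homogeneous functions

The interior kernels of the epigraphs in our examples are easy to compute.

**Proposition 3.1.** *Let $\varphi:X\to\mathbb R$ be continuous and positively homogeneous, and let $f:=\varphi+c\|\cdot\|^2$ with $c\ge0$. Then $f^T(0;\cdot)=f^A(0;\cdot)=\varphi$, and*
$$IT^\infty(\operatorname{epi}f,0)=IA^\infty(\operatorname{epi}f,0)=\{(y,r)\mid\varphi(x+y)-\varphi(x)<r\ \ \forall x\in X\}.$$

*Proof.* We have $f(t_jy^j)/t_j\to\varphi(y)$ whenever $t_j\to0^+$ and $y^j\to y$. So for $\operatorname{epi}f$ at $0$, the cones $T$ and $A$ equal $\operatorname{epi}\varphi$, and the open cones $IT$ and $IA$ equal $\{(y,r)\mid\varphi(y)<r\}$. Now apply Proposition 2.2(a). □

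The next construction passes through a given sequence of linear functionals as the argument approaches a line. It does so at logarithmic speed, which keeps the error in the slopes bounded. The use of a Lipschitz function of a logarithmic ratio is modeled on the quasilinear maps of Kalton and Peck [5].

**Theorem 3.2.** *Let $z\ne0$, and let $\{u^k\}$ be a sequence of tuples whose entries vanish at $z$. There are continuous positively homogeneous functions $\varphi_0,\dots,\varphi_m:X\to\mathbb R$ with the following properties.*

(a) *For each $x$, the vector $(\varphi_i(x))_{i=0}^m$ is a convex combination of the vectors $(\langle u_i^k,x\rangle)_{i=0}^m$.*

(b) *$\varphi_i(x+y)-\varphi_i(x)\le\sup_k\langle u_i^k,y\rangle+2\|y\|$ for all $x,y\in X$.*

(c) *If $\langle u_i^k,w\rangle\to-\infty$ for some $w$, then $\operatorname{epi}\varphi_i$ contains a closed convex cone $E_i$ such that, whenever $(\xi,-\lambda)\in E_i^\circ$ and $\lambda\ge0$,*
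$$\langle\xi,z\rangle\le0,\quad\text{with strict inequality if }\lambda>0.\tag{3.1}$$

*Proof.* Let $u(t)$, $t\ge0$, be the piecewise affine path that starts at $u^1$ and travels from $u^k$ to $u^{k+1}$ in time $1+\|u^{k+1}-u^k\|$. It is $1$-Lipschitz. Put $\nu(x):=d(x,\mathbb Rz)$, and note that $|\langle\xi,x\rangle|\le\|\xi\|\nu(x)$ whenever $\langle\xi,z\rangle=0$. For $x\notin\mathbb Rz$ define
$$\tau(x):=\log\frac{\|x\|}{\nu(x)},\qquad\varphi_i(x):=\langle u_i(\tau(x)),x\rangle.$$
Set $\varphi_i:=0$ on $\mathbb Rz$. Positive homogeneity and (a) are immediate. Continuity at points of $\mathbb Rz$ follows from the bound $|\varphi_i(x)|\le(\|u^1\|+\tau(x))\nu(x)$.

Assertion (b) is trivial if the segment $[x,x+y]$ lies in $\mathbb Rz$. Otherwise the segment meets that line at most once. If $x'$ and $x''=x'+sy$ are off the line and $s>0$, then
$$
\begin{aligned}
\varphi_i(x'')-\varphi_i(x')&=s\langle u_i(\tau(x'')),y\rangle+\langle u_i(\tau(x''))-u_i(\tau(x')),x'\rangle\\
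&\le s\sup_k\langle u_i^k,y\rangle+|\tau(x'')-\tau(x')|\,\nu(x').
\end{aligned}
$$
The norm and $\nu$ are $1$-Lipschitz, so
$$\limsup_{s\to0^+}\frac{|\tau(x'+sy)-\tau(x')|}{s}\le\frac{\|y\|}{\|x'\|}+\frac{\|y\|}{\nu(x')}\le\frac{2\|y\|}{\nu(x')}.$$
Thus the upper right Dini derivative of the continuous function $s\mapsto\varphi_i(x+sy)$ is at most the right side of (b), except possibly at one point. This proves (b).

In (c) we have $w\notin\mathbb Rz$, and $\tau(z+sw)\to\infty$ as $s\to0^+$. Hence $\varphi_i(z+sw)/s\to-\infty$. Choose $\sigma_n>0$ with $\sigma_{n+1}\le\sigma_n/2$ and $\varphi_i(z+sw)\le-(n+2)s$ for $0\le s\le\sigma_n$. The function
$$p(s):=-\sum_{n\ge1}\min\{s,\sigma_n\}\qquad(s\ge0)$$
is convex, with $p(0)=0$ and $p(s)/s\to-\infty$ as $s\to0^+$. For $\sigma_{n+1}<s\le\sigma_n$,
$$p(s)\ge-ns-2\sigma_{n+1}\ge-(n+2)s\ge\varphi_i(z+sw).$$
Let $E_i$ be the closed cone generated by the convex set $\{(z+sw,r)\mid0\le s\le\sigma_1,\ r\ge p(s)\}$. It lies in $\operatorname{epi}\varphi_i$. If $(\xi,-\lambda)\in E_i^\circ$, then
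$$\langle\xi,z\rangle\le\lambda p(s)-s\langle\xi,w\rangle\qquad(0\le s\le\sigma_1).$$
The right side vanishes at $s=0$, and it is negative for small $s>0$ when $\lambda>0$. □

## 4. Sharp qualification conditions for a nonsmooth program

We return to (1.1), with extended-real-valued functions $f_i$. Put
$$M_0:=T(\operatorname{epi}f_0,(\bar x,f_0(\bar x))),\qquad G_0:=IT^\infty(\operatorname{epi}f_0,(\bar x,f_0(\bar x))).$$
For $i\ge1$, define $M_i$ and $G_i$ from $f_i$ in the same way, using $A$ and $IA^\infty$. Write $K_i:=M_i^\infty$. The domains in (1.2) are the sets $\pi G_i$.

In this section a *program* is an instance of (1.1), together with a local minimizer $\bar x$, such that:

- $f_0(\bar x)$ is finite and $f_i(\bar x)=0$ for $i\ge1$;
- the epiderivatives $f_0^T(\bar x;\cdot)$ and $f_i^A(\bar x;\cdot)$, $i\ge1$, never take the value $-\infty$;
- every $G_i$ is nonempty.

These assumptions hold in [8, Theorem 4.3] once the inactive constraints, assumed there to be continuous at $\bar x$, are discarded.

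**Definition 4.1.** Let $E_i\subset M_i$ and $E\subset A(C,\bar x)$ be convex cones containing the origin. A *multiplier* for these cones consists of a tuple $u$ and numbers $\lambda_0,\dots,\lambda_m\ge0$, not all zero, such that
$$(u_i,-\lambda_i)\in E_i^\circ\quad(0\le i\le m),\qquad-\sum_iu_i\in E^\circ.\tag{4.1}$$
The program satisfies the *full rule* if every choice of cones has a multiplier. It satisfies the *kernel rule* if there is a multiplier for $E_i=K_i$ and every $E$.

Condition (4.1) restates inclusion (4.3) of [8]. For $\lambda_i>0$ it says that $u_i/\lambda_i$ belongs to the subdifferential defined by $E_i$. For $\lambda_i=0$ it says that $u_i\in(\pi E_i)^\circ$, which is the convention used there. Taking closures does not affect (4.1). Every closed $E_i$ is the value of a convex tangent cone, for instance $(S,x)\mapsto(E_i\cap A(S,x))^\infty$, with $T$ in place of $A$ if $i=0$.

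**Definition 4.2.** Let $\mathcal D=(D_0,\dots,D_m;Q)$ consist of nonempty subsets of $X$. A program is *of type $\mathcal D$* if $D_i\subset\pi G_i$ for all $i$ and $Q\subset A^\infty(C,\bar x)$. A tuple $u$ is *balanced* if $-\sum_iu_i\in Q^\circ$. A family of functionals has a *common zero* if all its members vanish at some $z\neq0$. We consider two conditions on $\mathcal D$.

**(B)** A sequence $\{u^k\}$ of balanced tuples is bounded whenever its entries have a common zero and
$$\sup_k\langle u_i^k,y\rangle<\infty\qquad\forall y\in D_i,\ 0\le i\le m.\tag{4.2}$$

**(N)** There is no nonzero balanced tuple $u$, with a common zero, such that each $u_i$ is either $0$ or negative throughout $D_i$.

**Theorem 4.3.** *Let $X$ be a Banach space.*

(a) *Every program of type $\mathcal D$ satisfies the full rule if and only if* (B) *holds. If* (B) *fails, there is a counterexample satisfying (1.2) in which $C$ is a closed convex cone and the $f_i$ are finite and continuous.*

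(b) *Suppose that $X$ is separable. Every program of type $\mathcal D$ satisfies the kernel rule if and only if* (N) *holds.*

Like (1.2), both conditions persist when the sets are enlarged. The theorem says that they are the weakest sufficient conditions with this property. Condition (B) is in the spirit of the link between regularity and bounded multipliers in [11].

The proof uses three lemmas. The first follows the separation method of Dubovitskii and Milyutin [3]. Given a program and a cone $E$ as in Definition 4.1, let $\Lambda$ be the set of all $(u,\lambda)$ with
$$(u_i,-\lambda_i)\in K_i^\circ\quad(0\le i\le m),\qquad-\sum_iu_i\in E^\circ.$$
This is a weak\* closed convex cone. Its elements have $\lambda_i\ge0$, because $(0,1)\in K_i$.

**Lemma 4.4.** *Let $F_i$ be nonempty finite sets with $\operatorname{conv}F_i\subset\operatorname{int}M_i$. There is a nonzero $(u,\lambda)\in\Lambda$ such that each $(u_i,-\lambda_i)$ is either zero or negative on $F_i$.*

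*Proof.* We first show that no $y\in E$ satisfies $(y,0)\in\operatorname{int}M_i$ for all $i$. Otherwise $(y,-\varepsilon)\in\operatorname{int}M_0$ for some $\varepsilon>0$. By Proposition 2.2(b), these interiors are the cones $IT$ and $IA$ of the epigraphs. Take the sequence $t_j$ that the definition of $IT$ supplies for $(y,-\varepsilon)$, and choose $y^j\to y$ with $\bar x+t_jy^j\in C$. For large $j$ these points are feasible, with objective value at most $f_0(\bar x)-\varepsilon t_j$. This contradicts local minimality.

For small $\delta>0$, the open convex cone
$$O_i:=\bigcup_{t>0}t(\operatorname{conv}F_i+B_\delta)+K_i$$
lies in $\operatorname{int}M_i$. Hence $\prod_iO_i$ misses the convex cone $\{((y,0),\dots,(y,0))\mid y\in E\}$. Separation gives $(u_i,-\lambda_i)\in O_i^\circ$, not all zero, with $-\sum_iu_i\in E^\circ$. Finally, $K_i\subset\operatorname{cl}O_i$, and a nonzero element of $O_i^\circ$ is negative on the open set $O_i\supset F_i$. □

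**Lemma 4.5.** *Suppose that a tuple $u$ has no common zero, that $(u_i,0)\in E_i^\circ$ for all $i$, and that $-\sum_iu_i\in E^\circ$. Then the cones $E_i,E$ have a multiplier.*

*Proof.* The space $X$ is finite-dimensional and the $u_i$ span $X^*$. Since $(0,-1)\notin M_0\supset\operatorname{cl}E_0$, separation gives $(\xi,-1)\in E_0^\circ$. Write $-\xi=\sum_ic_iu_i$ and take $c\ge\max_i|c_i|$. The pairs
$$(\xi+(c_0+c)u_0,-1),\qquad((c_i+c)u_i,0)\quad(i\ge1)$$
belong to the respective polars. Their first components sum to $c\sum_iu_i$, so (4.1) holds. □

The third lemma uses an extraction argument familiar from the theory of weak\* basic sequences [4].

**Lemma 4.6.** *Let $X$ be a Banach space of dimension at least $m+2$, possibly infinite. If* (B) *holds, then every sequence of balanced tuples satisfying (4.2) is bounded.*

*Proof.* Suppose that such a sequence has $\|u^k\|\to\infty$, and put $\hat u^k:=u^k/\|u^k\|$. Any weak\* cluster point $u$ of $\{\hat u^k\}$ is balanced and satisfies $u_i\in D_i^\circ$. Its $m+1$ entries have a common zero. Applying (B) to $\{ku\}$ gives $u=0$. Hence $\hat u^k\to0$ weak\*.

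Put $s^k:=\sum_i\hat u_i^k$. We claim that, along a subsequence, there are $z\ne0$ and $\tilde s^k\in\{0,s^k\}$ with
$$\langle\tilde s^k,z\rangle=0,\qquad\|\tilde s^k-s^k\|\to0.$$
If $\liminf\|s^k\|=0$, take $\tilde s^k=0$. Otherwise we may assume that $\|s^k\|\ge\eta>0$.

In the latter case, $\liminf\|s^k|_Y\|\ge\eta/2$ for every closed subspace $Y$ of finite codimension. To see this, recall that $\|s^k|_Y\|=d(s^k,Y^\perp)$, and suppose that $\|s^k-r^k\|\le\gamma$ along a subsequence, with $r^k\in Y^\perp$. Since $Y^\perp$ is finite-dimensional, we may assume that $r^k\to r$. Weak\* lower semicontinuity of the norm gives $\|r\|\le\gamma$, and so $\eta\le2\gamma$.

Start with $Y_1:=X$ and a unit vector $z_1$. Given $z_n\in Y_n$, choose an index $k_n$, larger than the previous ones, with
$$\|s^{k_n}|_{Y_n}\|>\eta/3,\qquad|\langle s^{k_n},z_n\rangle|<4^{-n}\eta/3.$$
Then $Y_{n+1}:=Y_n\cap\ker s^{k_n}$ contains a point $z_{n+1}$ with $\|z_{n+1}-z_n\|\le4^{-n}$. The limit $z$ is nonzero, and every $s^{k_n}$ vanishes at it. This proves the claim.

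Choose $\ell\in X^*$ with $\langle\ell,z\rangle=1$, and define
$$v_i^k:=\hat u_i^k-\langle\hat u_i^k,z\rangle\ell\quad(i\ge1),\qquad v_0^k:=\tilde s^k-\sum_{i\ge1}v_i^k.$$
These tuples are balanced and vanish at $z$, and $\varepsilon_k:=\|v^k-\hat u^k\|\to0$. Choose $c_k\to\infty$ with $0<c_k\le\|u^k\|$ and $c_k\varepsilon_k\le1$. Then
$$\langle c_kv_i^k,y\rangle\le\max\{0,\langle u_i^k,y\rangle\}+\|y\|.$$
The unbounded sequence $\{c_kv^k\}$ therefore violates (B). □

*Proof of Theorem 4.3.* In proving sufficiency we may replace $E$ by $E+A^\infty(C,\bar x)$, which is still a convex subcone of $A(C,\bar x)$. Then $Q\subset E$, so $u$ is balanced whenever $(u,\lambda)\in\Lambda$.

*Sufficiency in* (a). The set $E_i+G_i$ is convex and lies in $\operatorname{int}M_i$. Apply Lemma 4.4 to all choices of nonempty finite sets $F_i\subset E_i+G_i$, directed by inclusion. This gives a net of nonzero elements of $\Lambda$. However its terms are rescaled by positive numbers, each weak\* cluster point $(u,\lambda)$ lies in $\Lambda$ and satisfies
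$$(u_i,-\lambda_i)\in(E_i+G_i)^\circ\subset E_i^\circ.$$

If $\dim X<\infty$, normalize the net to obtain a nonzero cluster point. If $\lambda\neq0$, it is a multiplier. If $\lambda=0$, then $u\ne0$ and $u_i\in D_i^\circ$. By (B), applied to $\{ku\}$, the tuple $u$ has no common zero. Lemma 4.5 then supplies a multiplier.

If $\dim X=\infty$, there is a constant $c$ such that $\|u\|\le c\sum_i\lambda_i$ on $\Lambda$. Otherwise we could find $(u^k,\lambda^k)\in\Lambda$ with $\|u^k\|=k$ and $\sum_i\lambda_i^k\le1$. For $(y,r)\in G_i$ we would have $\langle u_i^k,y\rangle\le\lambda_i^kr\le|r|$, contradicting Lemma 4.6. We can therefore normalize the net by $\sum_i\lambda_i=1$. It is then bounded, and any weak\* cluster point is a multiplier.

*Necessity in* (a). Let $\{u^k\}$ violate (B), with common zero $z$ and $\|u^k\|\to\infty$. By the uniform boundedness principle and successive passage to subsequences, we may assume for each $i$ that either $\{u_i^k\}$ is bounded or $\langle u_i^k,w_i\rangle\to-\infty$ for some $w_i$. The set $I$ of indices of the second kind is nonempty. Transfer the bounded entries to one fixed entry with index in $I$ by adding them to it. This preserves all the stated properties and makes $u_i^k=0$ for $i\notin I$.

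Take $\varphi_i$ from Theorem 3.2 and $\ell\in X^*$ with $\langle\ell,z\rangle=1$. Define
$$C:=\Big\{x\;\Big|\;\sum_i\langle u_i^k,x\rangle\ge0\ \ \forall k\Big\},\qquad f_i:=\begin{cases}\varphi_i+\|\cdot\|^2,&i\in I,\\-\ell,&i\notin I.\end{cases}$$
The closed convex cone $C=A^\infty(C,0)$ contains $Q$ and $z$. By Theorem 3.2(a), $\sum_{i\in I}f_i>0$ on $C\setminus\{0\}$. Thus $f_0(x)>0$ at every feasible $x\neq0$, and $\bar x=0$ is a minimizer. Proposition 3.1 and Theorem 3.2(b) give $D_i\cup\{0\}\subset\pi G_i$. So we have a program of type $\mathcal D$ that satisfies (1.2).

Let $E:=C$. For $i\in I$ take $E_i$ from Theorem 3.2(c), and for $i\notin I$ take $E_i:=\operatorname{epi}(-\ell)$. The latter cone contains $(z,-1)$, so every $E_i$ has property (3.1). A multiplier $(\xi,\lambda)$ would satisfy $\sum_i\langle\xi_i,z\rangle<0$. This contradicts (4.1), because $z\in E$.

*Sufficiency in* (b). Suppose that $K_0,\dots,K_m,E$ have no multiplier, so that $\lambda=0$ throughout $\Lambda$. For each choice of nonempty finite sets $F_i\subset G_i$, Lemma 4.4 gives a nonempty index set $I$ and $(u,0)\in\Lambda$ such that
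$$u_i=0\quad(i\notin I),\qquad u_i<0\text{ on }\pi F_i\quad(i\in I).$$
One set $I$ works for all choices. Otherwise, select a failing choice for each of the finitely many sets $I$ and take componentwise unions; no $I$ would work for the result.

Fix this $I$. The corresponding open sets
$$\Big\{(g_i)\in\prod_iG_i\;\Big|\;\langle u_i,\pi g_i\rangle<0\ \ \forall i\in I\Big\}$$
cover $\prod_iG_i$. By separability, countably many suffice, say those given by tuples $u^k$ of norm $1$. Put $u:=\sum_k2^{-k}u^k$. Then $(u,0)\in\Lambda$ and $u_i=0$ for $i\notin I$. Every $u_i^k$ is nonpositive on $\pi G_i$, so $u_i<0$ on $\pi G_i\supset D_i$ for $i\in I$. By (N), $u$ has no common zero. Lemma 4.5 now gives a multiplier, a contradiction.

*Necessity in* (b). Let $u$ violate (N), with common zero $z$. Put $I:=\{i\mid u_i\neq0\}$ and choose $\ell\in X^*$ with $\langle\ell,z\rangle=1$. Let $C:=\{x\mid\sum_i\langle u_i,x\rangle\ge0\}$, and let $f_i:=-\ell$ for $i\notin I$. For $i\in I$ define
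$$f_i(x):=\begin{cases}-\langle\ell,x\rangle&\text{if }\langle u_i,x\rangle+\|x\|^2\le0,\\+\infty&\text{otherwise.}\end{cases}$$
The origin is the only point of $C$ at which all the $f_i$ are finite, so it is a minimizer. For $i\in I$, the closed convex cone
$$\{(y,r)\mid\langle u_i,y\rangle\le0,\ r\ge-\langle\ell,y\rangle\}$$
contains $\operatorname{epi}f_i$, and its nonempty interior lies in $IA(\operatorname{epi}f_i,0)$. Hence this cone equals both $M_i$ and $K_i$, and its interior equals $G_i$. In particular, $\pi G_i=\{y\mid\langle u_i,y\rangle<0\}\supset D_i$. The program is therefore of type $\mathcal D$. Every $K_i$ contains $(z,-1)$ and so has property (3.1). Since $z\in C$, there is no multiplier for $E=C=A^\infty(C,0)$. □

Lemma 4.4 also yields a kernel rule that needs neither completeness nor separability.

**Theorem 4.7.** *Consider a program on a normed space, and suppose that there exists*
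$$v\in\operatorname{dom}f_0^{IT}(\bar x;\cdot)\cap\bigcap_{i=1}^m\operatorname{dom}f_i^{IA}(\bar x;\cdot)\cap A^\infty(C,\bar x).$$
*Then the kernel rule holds. If also $f_i^{IA}(\bar x;v)<0$ for all $i\ge1$, it holds with $\lambda_0=1$.*

*Proof.* As before, we may assume that $E\supset A^\infty(C,\bar x)$. Choose $r_i$ with $(v,r_i)\in\operatorname{int}M_i$, and apply Lemma 4.4 with $F_i=\{(v,r_i)\}$. We obtain
$$\sum_i\lambda_ir_i>\sum_i\langle u_i,v\rangle\ge0,$$
so $\lambda\neq0$. Under the additional hypothesis we can take $r_i<0$ for $i\ge1$. Then $\lambda_0>0$, and we divide by it. □

Since $G_i\subset\operatorname{int}M_i$, the two hypotheses of Theorem 4.7 follow from (4.2) and (4.4) of [8], respectively. Both conclusions of [8, Theorem 4.3] are therefore valid when the cones chosen for the functions lie in the kernels. The second hypothesis is strictly weaker even for Lipschitz data: the function $f_1(x)=-|x|$ has $f_1^{IA}(0;1)=-1$, whereas $f_1^{IA^\infty}(0;y)=|y|$.

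Our last two examples compare (B) and (N) with (1.2). A point of $Q\cap\bigcap_iD_i$ always gives (N), as one sees by evaluating $\sum_iu_i$ there.

**Example 4.8.** Let $m=0$, and let $D_0$ and $Q$ be closed subspaces of a Banach space of dimension at least $2$. Every program of this type satisfies (1.2), and hence the kernel rule. By Lemma 4.6 and uniform boundedness, (B) says that the restriction map $Q^\perp\to D_0^*$ is bounded below. This map is the adjoint of the natural map $D_0\to X/Q$. Thus the full rule is guaranteed exactly when $D_0+Q=X$.

**Example 4.9.** Let $K\subset\mathbb R^3\times\{0\}\subset\mathbb R^4$ be a pointed closed convex cone with a closed extreme ray $Q$ that is not exposed. A cone over the convex hull of two disjoint coplanar unit disks will do. By Theorem 2.1(a), $K\setminus Q=M^\sharp$ for some closed cone $M$. Take $m=0$, $C=Q$ and $\bar x=0$, and let $f_0$ be $0$ on $M$ and $+\infty$ elsewhere. Then $\pi G_0=K\setminus Q$, so (1.2) fails. Nevertheless $(K\setminus Q;Q)$ satisfies (N), since a functional negative on $K\setminus Q$ and nonnegative on $Q$ would expose $Q$.

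The sharpness established here concerns the Fritz John conclusion. We have not determined the weakest hypothesis that guarantees $\lambda_0=1$. Example 2.4 shows that a classification of interior kernels with nonempty interior will also require further conditions.

## References

[1] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, Boston, 1990.

[2] J. M. Ball and A. Zarnescu, *Partial regularity and smooth topology-preserving approximations of rough domains*, Calc. Var. Partial Differential Equations **56** (2017); arXiv:1312.5156.

[3] A. Ya. Dubovitskii and A. A. Milyutin, *Extremum problems in the presence of restrictions*, USSR Comput. Math. Math. Phys. **5** (1965), no. 3, 1–80.

[4] W. B. Johnson and H. P. Rosenthal, *On $w^*$-basic sequences and their applications to the study of Banach spaces*, Studia Math. **43** (1972), 77–92.

[5] N. J. Kalton and N. T. Peck, *Twisted sums of sequence spaces and the three space problem*, Trans. Amer. Math. Soc. **255** (1979), 1–30.

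[6] R. R. Merkovsky and D. E. Ward, *Upper DSL approximates and nonsmooth optimization*, Optimization **21** (1990), 163–177.

[7] L. Nachbin, *Topology and Order*, Van Nostrand, Princeton, 1965.

[8] B. A. Neuhaus and D. E. Ward, *Characterizing the contingent cone's convex kernel*, Pure Appl. Funct. Anal. **5** (2020), 653–669.

[9] J.-P. Penot, *Variations on the theme of nonsmooth analysis: another subdifferential*, in: Nondifferentiable Optimization: Motivations and Applications, Lecture Notes in Econom. and Math. Systems **255**, Springer, Berlin, 1985, pp. 41–54.

[10] D. E. Ward, *Convex subcones of the contingent cone in nonsmooth calculus and optimization*, Trans. Amer. Math. Soc. **302** (1987), 661–682; corrigendum, **311** (1989), 429–431.

[11] J. Zowe and S. Kurcyusz, *Regularity and stability for the mathematical programming problem in Banach spaces*, Appl. Math. Optim. **5** (1979), 49–62.
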